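# Identification of Long-Context Softmax Autoregressions from a Single Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parameter recovery for token sequences in which the logits of each token are a sum of contributions from the previous $p$ tokens. Examples are log-bilinear language models and linear state-space models with a softmax output. We show that a bound on an operator norm of the filter is enough to learn it at the i.i.d. rate from a single sequence. The bound may be any constant, so the process can take $e^{\Omega(p)}$ steps to mix, and its logits need not be bounded uniformly in $p$. For a vocabulary of size $V$ with uniform baseline frequencies, constrained maximum likelihood has squared error $O(pV^2/T)$ on a sequence of length $T$. We prove a matching lower bound once $T$ exceeds $pV^2$ by a polylogarithmic factor. At the price of a logarithm, the upper bound extends to *(i)* unknown and arbitrarily skewed token frequencies and *(ii)* structured models, including state-space models with unbounded memory, whose parameter count replaces $pV^2$.

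## 1 Introduction

A next-token model generates a sequence by repeatedly sampling from a softmax whose logits depend on the tokens generated so far. In the simplest long-context model of this kind, each earlier token contributes additively:

$$
\mathbb P(x_t=a\mid x_1,\dots,x_{t-1})\ \propto\ \exp\Big(b^\star(a)+\sum_{k=1}^{\min\{p,t-1\}}A^\star_k(a,x_{t-k})\Big). \tag{1}
$$

Here $a$ ranges over a vocabulary $[V]$, the vector $b^\star\in\mathbb R^V$ is a bias, and the matrices $A_1^\star,\dots,A_p^\star\in\mathbb R^{V\times V}$ form the *filter*. Model (1) contains the log-bilinear language model (Mnih & Hinton, 2007) and the time-invariant linear next-token predictor (cf. Malach, 2024). It also describes a linear state-space layer (Gu et al., 2022) placed between an embedding and a softmax. For $V=2$ it is the logistic model of a spike train.

The filter has $pV^2$ entries, so a regression on independent contexts would need about $pV^2$ examples. We ask whether one sequence of that length is enough. Its contexts overlap, and the model itself produces them. Feedback may confine the sequence to a small part of the context space for exponentially long. It may also saturate the softmax, in which case a token carries almost no information.

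For real-valued linear systems, slow mixing is known to be harmless (Simchowitz et al., 2018; Yüksel et al., 2025). For tokens, the long-context recovery guarantees we know of for a single sequence concern binary data and assume fast mixing. On a dense filter they require length at least $p^{4/3}$ (Kazemipour et al., 2017) or $p^3$ (Pandit et al., 2019). The latter work leaves open whether a length linear in the number of active coefficients is possible.

We answer the question for model (1) with three results. All upper bounds assume that the filter has bounded *gain*, an operator norm defined in Section 3.

**(i)** For dense filters and uniform baseline frequencies, $N\ge1$ sequences of length $T$ give squared error $O(pV^2/(NT))$. The constant depends only on the gain. There is no logarithmic factor and no mixing time.

**(ii)** This rate is minimax optimal. We also show that the constant must be at least exponential in the gain, and that a Euclidean bound on the filter cannot replace the gain bound.

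**(iii)** For an unknown bias and an arbitrary class of filters, the squared error is controlled by the metric entropy of the class divided by $NT$. The constant is independent of the vocabulary size and of the frequency of the rarest token.

The upper bounds follow from one inequality: the Bhattacharyya distance between the laws of two sequences is at least a constant times $T$ times the squared distance between their filters (Theorem C.1).

## 2 Related works

Simchowitz et al. (2018) and Sarkar & Rakhlin (2019) identify first-order linear systems without mixing. Yüksel et al. (2025) treat real-valued linear systems of order $p$. They bound the operator norm of the block Toeplitz prediction matrix and show that this bound guarantees excitation regardless of mixing. Our gain condition is a version of theirs for tokens. Their proof writes the trajectory as a linear image of independent noise, which is not possible in (1). For nonlinear dynamics, Kowshik et al. (2021) consider first-order systems with additive noise and an expansive link. Ziemann & Tu (2022) obtain square-loss rates in which mixing enters only through a burn-in time.

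Among discrete models, Hall et al. (2016) study first-order generalized linear autoregressions. For an $s$-sparse binary filter, Kazemipour et al. (2017) need $T\gtrsim s^{2/3}p^{2/3}\ln p$, with spiking probabilities bounded away from $0$ and below $1/2$. Pandit et al. (2019) need $T\gtrsim s^3\ln p$. They assume stationarity, a contraction condition, probabilities bounded away from $0$ and $1$, and a lower bound on the spectral density. They allow several binary streams and other link functions, which we do not consider.

Likelihood arguments bound the prediction error of general sequence models (Foster et al., 2024). Shekhtman et al. (2025) convert Hellinger bounds between path laws into nearly instance-optimal parameter bounds without mixing, using many independent trajectories. We work with the Bhattacharyya distance, which keeps growing with $T$ after the Hellinger distance has saturated. Kazakos (1978) and Daskalakis et al. (2018) use the same quantity to test Markov chains.

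Estimation from one dependent sample has also been studied for Ising models. Chatterjee (2007) estimates one parameter under an operator-norm bound. Dagan et al. (2021) obtain entropy rates in Frobenius norm when the interaction matrix has bounded absolute row sums. Our Lemma C.3 uses the exchangeable-pair identity that underlies Chatterjee's argument. Its hypothesis is an operator-norm bound on a discrete Hessian. Anari et al. (2024) show that a small bound of this type implies fast mixing, whereas ours may be large.

## 3 Problem setting

We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma(y)=1/(1+e^{-y})$. The symbols $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

### 3.1 Data generation process

Let $V,T\ge2$ and $1\le p\le T-1$. A parameter is a pair $\theta=(b,A)$ with $A=(A_1,\dots,A_p)$. We set $A_k=0$ for $k\notin[p]$. For $x\in[V]^T$, define

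$$
f_t(x)=\sum_{j<t}A_{t-j}(\cdot,x_j)\in\mathbb R^V,\qquad q_t=\operatorname{softmax}\big(b+f_t(x)\big),\qquad P_\theta(x)=\prod_{t=1}^Tq_t(x_t).
$$

We observe $N\ge1$ independent sequences $x^{(1)},\dots,x^{(N)}$ with law $P_{\theta^\star}$.

**Definition 3.1.** For strings $\mathbf a,\mathbf c\in[V]^T$, let $M_A[\mathbf a,\mathbf c]$ be the $T\times T$ matrix with $(t,j)$ entry $A_{t-j}(a_t,c_j)$. The *gain* of $A$ is

$$
g(A)=\max_{\mathbf a,\mathbf c}\big\|M_A[\mathbf a,\mathbf c]\big\|_{\rm op}.
$$

The gain is a norm, and the same formula defines it for complex filters.

**Assumption 3.1.** A number $D\ge1$ with $g(A^\star)\le D$ is known.

**Proposition 3.1.** Each of the following conditions implies $g(A)\le D$.

**(i)** $\sum_k\max_{a,c}|A_k(a,c)|\le D$.

**(ii)** $A_k=UK_kW^\top$, where the rows of $U$ and $W$ have Euclidean norm at most one and the block Toeplitz matrix $\mathbf K=(K_{t-j})_{t,j\le T}$ satisfies $\|\mathbf K\|_{\rm op}\le D$.

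Condition (ii) covers normalized embeddings of any width combined with a causal linear system of $\mathcal H_\infty$ norm at most $D$.

Our examples use the *binary model*, with tokens $\pm1$, bias $0$, and $A_k(a,c)=h_k\,ac$. Its gain is the operator norm of $(h_{t-j})$, which lies between $\|h\|_2$ and $\|h\|_1$. Taking $h_k=\pm p^{-1/2}$ with Rudin–Shapiro signs gives gain $O(1)$ and logits as large as $\sqrt p$.

### 3.2 Error measure

Adding a constant to a column of $A_k$ does not change the model, and adding one to a row acts as a bias. The effect of one token on another is described by the log odds ratio

$$
\partial A_k(a,a';c,c')=A_k(a,c)-A_k(a',c)-A_k(a,c')+A_k(a',c').
$$

**Definition 3.2.** For a probability vector $\pi$ and independent $a,a',c,c'\sim\pi$, let

$$
\|A\|_\pi^2=\frac14\sum_{k\le T/2}\mathbb E\big[\partial A_k(a,a';c,c')^2\big].
$$

Each summand, with its factor $1/4$, is the mean square of $A_k$ after centering its rows and columns under $\pi$. We use $\pi^\star=\operatorname{softmax}(b^\star)$, the baseline token frequencies.

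This error also measures performance on new prompts. Suppose $p\le T/2$ and draw two prompts of $p$ independent tokens from $\pi$. Then $4\|\hat A-A^\star\|_\pi^2$ is the mean squared error in the predicted change of log odds between the two prompts. Such prompts can be very unlike the training sequence.

### 3.3 Constrained maximum likelihood

Let $\Theta$ be a class that contains $\theta^\star$ and whose filters all have gain at most $D$. The negative log-likelihood

$$
\mathcal L(\theta)=-\sum_{n=1}^N\ln P_\theta(x^{(n)})
$$

is convex. We call $\hat\theta\in\Theta$ *admissible* if $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)+1$. Any point that minimizes $\mathcal L$ over $\Theta$ to additive accuracy one is admissible.

## 4 Long-context softmax identification

Let $\mathcal W$ be the space of filters whose matrices have zero row and column sums. It has dimension $p(V-1)^2$. When $p\le T/2$ and $\pi$ is uniform, the error measure on $\mathcal W$ becomes

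$$
\|A\|^2:=V^{-2}\sum_{k=1}^p\|A_k\|_F^2.
$$

**Theorem 4.1.** Let $p\le T/2$ and $\theta^\star\in\Theta=\{(0,A):A\in\mathcal W,\ g(A)\le D\}$. For $0<\delta\le e^{-1}$, with probability at least $1-\delta$, every admissible estimate satisfies

$$
\|\hat A-A^\star\|^2\le e^{CD^2}\,\frac{pV^2+\ln(1/\delta)}{NT}.
$$

For fixed gain and accuracy, one sequence of length proportional to the number of parameters therefore suffices. In the binary model, this is a constant number of context windows.

**Optimality.** The rate cannot be improved.

**Theorem 4.2.** Let $p\le T/2$ and $b^\star=0$. Every estimator satisfies

$$
\sup_{A^\star\in\mathcal W,\ g(A^\star)\le1}\mathbb E\|\hat A-A^\star\|^2\ge c_0\min\Big\{\frac{pV^2}{NT},\ \frac1{\ln^4(2pV)}\Big\}.
$$

Integrating the tail bound in Theorem 4.1 gives the corresponding upper bound in expectation. For fixed $D$, the minimax risk is thus of order $pV^2/(NT)$ whenever $NT\ge pV^2\ln^4(2pV)$.

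**Unknown frequencies and general classes.** Let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Theta$, with points in $\Theta$, for the distance $\|b-b'\|_\infty+g(A-A')$.

**Theorem 4.3.** Let $p\le T-1$ and let $\Theta$ be any class as in Section 3.3. For $0<\varepsilon\le1$ and $0<\delta\le e^{-1}$, with probability at least $1-\delta$, every admissible estimate satisfies

$$
\|\hat A-A^\star\|_{\pi^\star}^2\le e^{CD^2}\Big(\frac{\ln\mathcal N(\varepsilon)+\ln(1/\delta)}{NT}+\varepsilon\Big).
$$

**Corollary 4.1.** Suppose also that the biases in $\Theta$ satisfy $\|b\|_\infty\le B$, with $B\ge1$. Suppose that its filters lie in the image of a polynomial map of degree at most $d\ge1$ in $m$ real variables. Then, with probability at least $1-\delta$, every admissible estimate satisfies

$$
\|\hat A-A^\star\|_{\pi^\star}^2\le e^{CD^2}\,\frac{(m+V)\ln(dBVNT)+\ln(1/\delta)}{NT}.
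$$

A log-bilinear model with unknown embeddings of width $r$ has $m=2Vr+pr^2$ and $d=3$. A state-space model $A_k=UQ^{k-1}W^\top$ with an $r$-dimensional state and full context $p=T-1$ has $m=2Vr+r^2$ and $d=T$. No spectral gap, controllability or observability condition is needed. Since baseline frequencies can be as small as $e^{-2B}$, the bound depends only doubly logarithmically on the smallest frequency allowed.

## 5 Discussion

**Slow mixing.** Consider the binary model with $h_k=4/p$, which has gain at most $4$. While the last $p$ tokens have mean at least $1/2$, the next token is $+1$ with probability at least $\sigma(4)>0.98$. By Hoeffding's inequality and a union bound, a window of all $+1$ keeps its mean at least $1/2$ for $e^{\Omega(p)}$ steps with high probability. The symmetric statement holds for $-1$, so the mixing time is $e^{\Omega(p)}$. Theorem 4.1 nevertheless applies with a universal constant.

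**Source of excitation.** Fix an error filter $\Delta$ and consider the error in the logits at time $t$. Conditioning on all but the most recent token exposes only the variance due to $\Delta_1$. To obtain the sum over all lags, one must rule out that later tokens cancel the fluctuations of earlier ones. The gain limits this cancellation, as Lemma C.3 makes precise.

**Role of the gain.** In logistic regression on independent uniform contexts, a Euclidean bound on the coefficients is enough. Under feedback it is not.

**Proposition 5.1.** Consider the binary model with $2\le p\le T/2$ and any estimator.

**(i)** If $NT\le e^D/4$, there is a filter of gain at most $D$ on which the squared error is at least $D^2/8$ with probability at least $1/4$.

**(ii)** If $N=1$ and $T\le e^{4p^{1/3}}/8$, there is a filter with $\|h\|_2\le8$ on which the error is at least $1$ with probability at least $1/4$.

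**Computation.** For $V=2$, the constraint in Theorem 4.1 is a single operator-norm bound. For large $V$ we do not know how to evaluate $g$ efficiently, but there is a tractable class containing all filters of Proposition 3.1(ii). Let $\mathbf M_A=(A_{t-j})_{t,j\le T}\in\mathbb R^{TV\times TV}$. Require symmetric $V\times V$ matrices $X,Y$, with diagonal entries at most $D$, such that

$$
\begin{pmatrix}I_T\otimes X&\mathbf M_A\\ \mathbf M_A^\top&I_T\otimes Y\end{pmatrix}\succeq0.
$$

The principal submatrix selected by $\mathbf a,\mathbf c$ shows that $\|M_A[\mathbf a,\mathbf c]\|_{\rm op}\le D$. The filters of Proposition 3.1(ii) are feasible with $X=DUU^\top$ and $Y=DWW^\top$. For these models, a convex program of polynomial size gives an admissible estimate, and hence the rates for dense filters.

## 6 Conclusion

A softmax autoregression of bounded gain can be identified from one sequence at the rate of independent regression, whatever its mixing time. The result covers large vocabularies, skewed token frequencies and contexts as long as the data.

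Three questions remain. Is the correct dependence on the gain $e^{\Theta(D)}$ or larger? Can the rates for low-dimensional embeddings and state-space models be attained in polynomial time? Does a similar inequality hold when tokens interact non-additively, as they do in attention?

## Organization of the appendix

- Appendix A outlines the main argument.
- Appendix B states the standard tools and proves Proposition 3.1.
- Appendix C proves Theorems 4.1 and 4.3 and Corollary 4.1.
- Appendix D proves Theorem 4.2 and Proposition 5.1.

## A Sketch of proof

On one sequence, a fixed competitor has higher likelihood than the truth with probability at most $e^{-R}$, where $R$ is their Bhattacharyya distance. The main task is to show $R\gtrsim T\|A-A'\|_\pi^2$.

First, $R$ dominates the expected sum of the one-step Bhattacharyya distances, where the expectation is under the normalized geometric mean $\nu$ of the two sequence laws. It therefore suffices to bound an expectation. No concentration of empirical averages is needed.

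Second, a one-step distance dominates a weighted square of the error in the log odds, which is an additive function of the past tokens. The gain bounds the discrete Hessian of $\ln\nu$ in operator norm. A reverse Poincaré inequality then bounds the mean of this square from below by a sum of contributions from individual tokens.

Third, a contribution can be negligible if either position involved is saturated. On every sequence, the gain allows only a small fraction of saturated positions. Each lag $k\le T/2$ occurs at $T/2$ or more pairs of positions, so a constant fraction of its contributions survives.

## B Preliminary tools

### B.1 Standard inequalities

**Schur's test.** If all absolute row and column sums of a matrix are at most $s$, its operator norm is at most $s$.

**Hoeffding's lemma.** If $|z|\le s$, then $0\le\ln\mathbb Ee^z-\mathbb Ez\le s^2/2$.

**Borell's lemma** (Borell, 1974). If $z$ is a linear functional of a uniform point in an origin-symmetric convex body, then $(\mathbb E|z|^l)^{1/l}\le Cl(\mathbb Ez^2)^{1/2}$ for $l\ge2$. Since $\mathbb Ez=0$, expanding the exponential gives

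$$
\ln\mathbb Ee^z\le C\,\mathbb Ez^2\qquad\text{whenever }\mathbb Ez^2\le c_0. \tag{2}
$$

**Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). A family of $n$ polynomials of degree at most $d$ in $m$ real variables realizes at most $(8edn)^m$ sign vectors in $\{-1,0,1\}^n$.

**Dudley's inequality** (Dudley, 1967). A centered separable Gaussian process has expected supremum at most $C\int_0^\infty\sqrt{\ln n(\eta)}\,d\eta$, where $n(\eta)$ is the covering number for its $L^2$ distance.

**Van Trees' inequality** (Gill & Levit, 1995). Let $(P_\vartheta)_{\vartheta\in\mathbb R^m}$ be a smooth family of positive laws on a finite set, with Fisher information $I(\vartheta)$. Let $\vartheta$ have density $\psi^2$, where $\psi$ is Lipschitz and compactly supported. Then every estimator satisfies

$$
\mathbb E\|\hat\vartheta-\vartheta\|_2^2\ge\frac{m^2}{\mathbb E\operatorname{Tr}I(\vartheta)+4\int\|\nabla\psi\|_2^2}. \tag{3}
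$$

Indeed, integration by parts gives $\mathbb E\langle\hat\vartheta-\vartheta,\nabla\ln(\psi^2P_\vartheta)\rangle=m$. Cauchy–Schwarz and the zero mean of the score give (3).

### B.2 Proof of Proposition 3.1

For (i), the $k$th subdiagonal of $M_A[\mathbf a,\mathbf c]$ has operator norm at most $\max_{a,c}|A_k(a,c)|$. Sum over $k$.

For (ii), write $M_A[\mathbf a,\mathbf c]=\mathbf U\mathbf K\mathbf W^\top$. Here $\mathbf U$ is block diagonal with the rows $U_{a_t}$ as blocks, and $\mathbf W$ is formed in the same way from the rows $W_{c_j}$. Both have operator norm at most one. ∎

## C Proof of Theorems 4.1 and 4.3

Define the Bhattacharyya distance

$$
R(\theta,\theta')=-\ln\sum_{x\in[V]^T}\sqrt{P_\theta(x)P_{\theta'}(x)}.
$$

### C.1 Main result

**Theorem C.1.** Let $D\ge1$, and let $\theta=(b,A)$ and $\theta'=(b',A')$ satisfy $g(A),g(A')\le D$. The biases are arbitrary. With $\pi=\operatorname{softmax}(b)$,

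$$
R(\theta,\theta')\ge e^{-CD^2}\,T\,\|A-A'\|_\pi^2.
$$

We prove this in Appendix C.4, after deriving the upper bounds from it. Both derivations start from the standard identity (Barron & Cover, 1991; Zhang, 2006)

$$
\mathbb E\exp\big(\tfrac12[\mathcal L(\theta^\star)-\mathcal L(\theta)]\big)=e^{-NR(\theta^\star,\theta)}. \tag{4}
$$

They also use the following elementary bounds.

**Lemma C.1.** For every filter $A$, sequence $x$ and tokens $a,c$,

$$
\sum_t\|f_t(x)\|_\infty^2\le Tg(A)^2,\qquad\sum_kA_k(a,c)^2\le g(A)^2,\qquad\|A\|_\pi\le g(A).
$$

*Proof.* For the first bound, let $a_t$ be a coordinate at which $|f_t(x)|$ is largest, and apply $M_A[\mathbf a,x]$ to the all-ones vector. For the second, take constant strings and consider the last row of the matrix. The third follows from the second, because centering does not increase a mean square. ∎

**Proof of Theorem 4.3.** Fix an $\varepsilon$-net of size $\mathcal N(\varepsilon)$. By (4), Markov's inequality and a union bound, with probability at least $1-\delta$ every net point $\theta'$ satisfies

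$$
NR(\theta^\star,\theta')\le\tfrac12[\mathcal L(\theta')-\mathcal L(\theta^\star)]+\ln(\mathcal N(\varepsilon)/\delta).
$$

Choose $\theta'$ within distance $\varepsilon$ of an admissible $\hat\theta$. Changing the logits by $v$ changes each log-probability by at most $2\|v\|_\infty$. Lemma C.1 and Cauchy–Schwarz therefore give $\mathcal L(\theta')\le\mathcal L(\hat\theta)+2NT\varepsilon$. By Theorem C.1,

$$
e^{-CD^2}NT\|A'-A^\star\|_{\pi^\star}^2\le\tfrac12+NT\varepsilon+\ln(\mathcal N(\varepsilon)/\delta).
$$

The claim follows from $\|\hat A-A'\|_{\pi^\star}\le\varepsilon\le1$ and the triangle inequality. ∎

**Proof of Corollary 4.1.** Take $\varepsilon=1/(NT)$ and $\eta=\varepsilon/(2T)$. All entries of filters in $\Theta$ lie in $[-D,D]$. Consider the polynomials $A_k(a,c)-l\eta$ for integers $|l|\le\lceil D/\eta\rceil$. There are $n\le TV^2(2D/\eta+3)$ of them.

Two filters of $\Theta$ with the same sign vector differ by at most $\eta$ in each entry. By Proposition 3.1(i), they differ by at most $\varepsilon/2$ in gain. Divide the biases into cubes of side $\varepsilon/2$, and choose one point of $\Theta$ for each pair of a sign vector and a cube that occurs. This gives

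$$
\mathcal N(\varepsilon)\le(8edn)^m\lceil4B/\varepsilon\rceil^V.
$$

Apply Theorem 4.3 and absorb $\ln D$ into $e^{CD^2}$. ∎

**Proof of Theorem 4.1.** To avoid a logarithm, we replace the net by an average over a convex body. We then restrict the average to a shrunken copy of the body, as in Blum & Kalai (1999). The body consists of complex filters, which makes different lags uncorrelated.

Let $m=p(V-1)^2$, and let $r^2$ be the claimed bound. We may assume $r\le2D$, since otherwise Lemma C.1 gives the result. Define

$$
\mathcal K=\{Z\in\mathcal W+i\mathcal W:\ g(Z)\le2D,\ \|Z\|\le r\}.
$$

This is an origin-symmetric convex body of real dimension $2m$. Let $Z$ be uniform on $\mathcal K$, independently of the data.

*Cost of a random perturbation.* For real $\varphi$, the map $Z_k\mapsto e^{ik\varphi}Z_k$ conjugates each $M_Z[\mathbf a,\mathbf c]$ by a diagonal unitary matrix. It is thus an isometry preserving $\mathcal K$, and so

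$$
\mathbb E\big[Z_k(a,c)\overline{Z_l(a',c')}\big]=0\qquad(k\ne l).
$$

Applying one permutation to the rows of every $Z_k$ and another to the columns also preserves $\mathcal K$. Hence $\mathbb E|Z_k(a,c)|^2=V^{-2}\mathbb E\|Z_k\|_F^2$ for all $a,c$.

For any fixed sequence $x$, the variable $z_t(a)=\operatorname{Re}\sum_{j<t}Z_{t-j}(a,x_j)$ therefore has mean zero and variance at most $r^2$. Let $A$ be any real filter, with conditional laws $q_t$. Adding $\eta\operatorname{Re}Z$ to $A$ changes the loss of token $x_t$ by

$$
\ln\sum_aq_t(a)e^{\eta z_t(a)}-\eta z_t(x_t).
$$

By Jensen's inequality and (2), for every data set and every $A$,

$$
\mathbb E_Z\mathcal L(A+\eta\operatorname{Re}Z)\le\mathcal L(A)+CNT\eta^2r^2\qquad\text{if }\eta r\le c_0. \tag{5}
$$

*Averaged likelihood bound.* The filter $A^\star+\operatorname{Re}Z$ has gain at most $3D$. Let $\kappa=e^{-CD^2}\le1$ be the constant in Theorem C.1 for that gain, and set

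$$
\Psi(Z)=\tfrac12[\mathcal L(A^\star)-\mathcal L(A^\star+\operatorname{Re}Z)]+\kappa NT\|\operatorname{Re}Z\|^2.
$$

By (4), Fubini's theorem and Markov's inequality, $\mathbb E_Ze^{\Psi(Z)}\le1/\delta$ with probability at least $1-\delta$.

On this event, suppose that an admissible $\hat A$ has error greater than $r$. Put $\Delta=r(\hat A-A^\star)/\|\hat A-A^\star\|$. Then $\Delta\in\mathcal K$, and convexity gives $\mathcal L(A^\star+s\Delta)\le\mathcal L(A^\star)+1$ for $s\in[0,1]$.

For $0<\eta\le1/4$, the set $(1-\eta)\Delta+\eta\mathcal K$ lies in $\mathcal K$ and has relative volume $\eta^{2m}$. Restricting the average to it and applying Jensen's inequality gives

$$
\mathbb E_Z\Psi\big((1-\eta)\Delta+\eta Z\big)\le2m\ln(1/\eta)+\ln(1/\delta).
$$

We have $\|(1-\eta)\Delta+\eta\operatorname{Re}Z\|\ge r/2$. By (5), the left side is therefore at least

$$
\tfrac14\kappa NTr^2-\tfrac12-CNT\eta^2r^2.
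$$

Taking $\eta$ to be a small universal multiple of $\sqrt\kappa/D$ yields

$$
\tfrac18\kappa NTr^2\le\tfrac12+CmD^2+\ln(1/\delta).
$$

This contradicts the definition of $r$ when the universal constant in the theorem is large enough. ∎

### C.2 Technical lemmas

Fix $x,\mathbf c\in[V]^T$. Let $x^j$ be $x$ with $x_j$ replaced by $c_j$, and let $x^{jl}$ have both positions $j$ and $l$ replaced. For $G:[V]^T\to\mathbb R$, define

$$
\nabla_jG=G(x^j)-G(x),\qquad(\nabla^2G)_{jl}=G(x^{jl})-G(x^j)-G(x^l)+G(x)\quad(j\ne l),
$$

and let $\nabla^2G$ have zero diagonal. Note that $\nabla_jG$ depends on $\mathbf c$ only through $c_j$.

For $\theta=(b,A)$ and $\pi=\operatorname{softmax}(b)$, let $\Lambda(f)=\ln\sum_a\pi(a)e^{f(a)}$. Suppressing the dependence of $f_t$ on $x$, we have $q_t(a)=\pi(a)e^{f_t(a)-\Lambda(f_t)}$ and

$$
F(x):=\ln\frac{P_\theta(x)}{\pi^{\otimes T}(x)}=\sum_t\big[f_t(x_t)-\Lambda(f_t)\big].
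$$

**Lemma C.2.** Let $g(A)\le D$ with $D\ge1$. The following hold for all $x,\mathbf c$.

**(a)** $|\nabla_j\ln q_t(a)|\le4D$ for all $t,j,a$.

**(b)** $\|\nabla F\|_2\le8D^2\sqrt T$.

**(c)** If $G=F$, or $G=\ln q_t(a)$ for fixed $t,a$, then the entries of $\nabla^2G$ are at most $8D^2$ in absolute value, and $\|\nabla^2G\|_{\rm op}\le e^{CD}$.

*Proof.* Let $\alpha_{tj}=A_{t-j}(\cdot,c_j)-A_{t-j}(\cdot,x_j)$, so that $f_t(x^j)=f_t(x)+\alpha_{tj}$. For every string $\mathbf a$, the matrix

$$
\alpha[\mathbf a]=\big(\alpha_{tj}(a_t)\big)_{t,j}=M_A[\mathbf a,\mathbf c]-M_A[\mathbf a,x]
$$

has operator norm at most $2D$. Considering its columns and rows for suitable $\mathbf a$ gives

$$
\sum_t\|\alpha_{tj}\|_\infty^2\le4D^2\quad\text{for each }j,\qquad\sum_j\alpha_{tj}(a)^2\le4D^2\quad\text{for each }t,a. \tag{6}
$$

Write $\mathbb E_t$ for the average over a token drawn from $q_t$, with $x$ fixed. Put

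$$
\bar\alpha_{tj}=\alpha_{tj}-\mathbb E_t\alpha_{tj},\qquad\rho_{tj}=\ln\mathbb E_te^{\bar\alpha_{tj}}\ge0.
$$

The matrix $(\mathbb E_t\alpha_{tj})_{t,j}$ is an average of matrices $\alpha[\mathbf a]$. Hence $\|\bar\alpha[\mathbf a]\|_{\rm op}\le4D$ for every $\mathbf a$.

*(a)* We have $\nabla_j\ln q_t(a)=\alpha_{tj}(a)-\ln\mathbb E_te^{\alpha_{tj}}$, and $\|\alpha_{tj}\|_\infty\le2D$.

*(b)* Replacing $x_j$ changes the token at position $j$ and the logits at later positions. Thus

$$
\nabla_jF=\big[f_j(c_j)-f_j(x_j)\big]+\sum_t\bar\alpha_{tj}(x_t)-\sum_t\rho_{tj}.
$$

As a vector in $j$, the first term has norm at most $2D\sqrt T$ by Lemma C.1. The second is $\bar\alpha[x]^\top\mathbf 1$ and has norm at most $4D\sqrt T$. Each coordinate of the third is at most $2D^2$ in absolute value, by Hoeffding's lemma and (6).

*(c)* The matrix of second differences of $\sum_tf_t(x_t)$ is $\alpha[\mathbf c]-\alpha[x]$ plus its transpose. Its entries are bounded by $4D$ and its norm by $8D$. For a fixed token $a$, the second differences of $f_t(a)$ vanish.

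It remains to treat $\sum_{t\in I}\Lambda(f_t)$ for $I\subseteq[T]$. For all $j,l$, including $j=l$, define

$$
\lambda_{tjl}=\Lambda(f_t+\alpha_{tj}+\alpha_{tl})-\Lambda(f_t+\alpha_{tj})-\Lambda(f_t+\alpha_{tl})+\Lambda(f_t),\qquad L_{jl}=\sum_{t\in I}\lambda_{tjl}.
$$

The matrix we need is $L$ with its diagonal removed. The Hessian of $\Lambda$ is a covariance, so $|\lambda_{tjl}|\le\|\alpha_{tj}\|_\infty\|\alpha_{tl}\|_\infty$. By (6), $|L_{jl}|\le4D^2$. This proves the entrywise claim and bounds the cost of removing the diagonal.

To bound $\|L\|_{\rm op}$, set $\xi_{tj}=e^{\bar\alpha_{tj}-\rho_{tj}}-1$ and $v_{tj}=\mathbb E_t\alpha_{tj}^2$. We use $|e^y-1-y|\le e^{4D}y^2/2$ for $y\le4D$. Since $|\bar\alpha_{tj}|\le4D$, this gives $\rho_{tj}\le\min\{4D,e^{4D}v_{tj}\}$, and then

$$
|\xi_{tj}(a)-\bar\alpha_{tj}(a)|\le\rho_{tj}+e^{4D}\big(\bar\alpha_{tj}(a)^2+\rho_{tj}^2\big)\le e^{CD}\big(\alpha_{tj}(a)^2+v_{tj}\big).
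$$

By (6), the matrix $(\alpha_{tj}(a_t)^2+v_{tj})_{t,j}$ has row and column sums at most $8D^2$. Schur's test shows that $\Xi[\mathbf a]=(\xi_{tj}(a_t))_{t\in I,\,j\in[T]}$ satisfies

$$
\|\Xi[\mathbf a]\|_{\rm op}\le e^{CD}\qquad\text{for every }\mathbf a. \tag{7}
$$

Since $\mathbb E_t\xi_{tj}=0$,

$$
\lambda_{tjl}=\ln\mathbb E_t\big[(1+\xi_{tj})(1+\xi_{tl})\big]=\ln(1+z_{tjl}),\qquad z_{tjl}=\mathbb E_t[\xi_{tj}\xi_{tl}].
$$

The matrix $(\sum_{t\in I}z_{tjl})_{j,l}$ is the average of $\Xi[\mathbf a]^\top\Xi[\mathbf a]$ over independent $a_t\sim q_t$. By (7), its norm is at most $e^{CD}$.

Finally, $1+\xi_{tj}\ge e^{-4D}$ implies $1+z_{tjl}\ge e^{-4D}$. With $s_{tj}=\mathbb E_t\xi_{tj}^2$, it follows that

$$
|\lambda_{tjl}-z_{tjl}|\le e^{8D}z_{tjl}^2\le e^{8D}s_{tj}s_{tl}.
$$

The row and column sums of $(s_{tj})$ are averages of squared row and column norms of $\Xi[\mathbf a]$, so they are at most $e^{CD}$. The symmetric matrix $(\sum_ts_{tj}s_{tl})_{j,l}$ therefore has row sums at most $e^{CD}$. Another application of Schur's test completes the proof. ∎

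### C.3 A reverse Poincaré inequality

The next lemma is a discrete Cramér–Rao bound for additive functions. Its weights are the acceptance probabilities of Barker (1965).

**Lemma C.3.** Let $\bar\pi$ be a positive probability vector and let $\mu\propto e^G\bar\pi^{\otimes T}$. Suppose that, for all $x,\mathbf c$, the matrix $\nabla^2G$ has operator norm at most $\beta$ and entries at most $\gamma$ in absolute value. Then every function $u(x)=u_0+\sum_j\phi_j(x_j)$ satisfies

$$
\mathbb E_\mu u^2\ge\frac{1}{2+2\beta+e^\gamma\beta^2}\ \mathbb E\sum_j\sigma(\nabla_jG)\big(\phi_j(x_j)-\phi_j(c_j)\big)^2,
$$

where $x\sim\mu$ and $\mathbf c\sim\bar\pi^{\otimes T}$ are independent.

*Proof.* Write

$$
\sigma_j=\sigma(\nabla_jG),\qquad d_j=\phi_j(x_j)-\phi_j(c_j),\qquad S=\sum_j\sigma_jd_j,\qquad\Gamma=\sum_j\sigma_jd_j^2.
$$

Let $\tau_j$ exchange $x_j$ and $c_j$. This multiplies the probability of $(x,\mathbf c)$ by $e^{\nabla_jG}$, changes $\sigma_j$ to $1-\sigma_j$, and changes the sign of $d_j$. Since $\sigma(y)=e^y\sigma(-y)$, the product of the probability and $\sigma_j$ is invariant under $\tau_j$. Hence, for every function $\psi(x,\mathbf c)$,

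$$
\mathbb E[\psi S]=\frac12\,\mathbb E\sum_j\sigma_jd_j\,(\psi-\psi\circ\tau_j). \tag{8}
$$

Taking $\psi=u$ gives $\mathbb E[uS]=\mathbb E\Gamma/2$.

Next let $H=\nabla^2G$. For $l\ne j$, the exchange $\tau_j$ leaves $d_l$ unchanged and adds $H_{jl}$ to $\nabla_lG$. We have $\sigma'=\sigma(1-\sigma)$, $|\sigma''|\le\sigma$, and $\sigma(y+s)\le e^{|s|}\sigma(y)$. Taylor's theorem gives

$$
\sigma_l\circ\tau_j-\sigma_l=\sigma_lK_{jl},\qquad\big|K_{jl}-(1-\sigma_l)H_{jl}\big|\le\tfrac12e^\gamma H_{jl}^2.
$$

Set $K_{jj}=0$. The matrix $(H_{jl}^2)$ has row and column sums at most $\beta^2$, so $\|K\|_{\rm op}\le\beta+e^\gamma\beta^2/2$.

With $y_j=\sigma_jd_j$, we obtain $S-S\circ\tau_j=d_j-(Ky)_j$. Since $\|y\|_2^2\le\Gamma$, taking $\psi=S$ in (8) gives

$$
\mathbb ES^2=\tfrac12\mathbb E\big[\Gamma-y^\top Ky\big]\le\tfrac12\big(1+\beta+\tfrac12e^\gamma\beta^2\big)\mathbb E\Gamma.
$$

The lemma follows from $(\mathbb E\Gamma/2)^2\le\mathbb Eu^2\cdot\mathbb ES^2$. ∎

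### C.4 Proof of Theorem C.1

The symbols $f'_t,q'_t,F',\pi'$ refer to $\theta'$. Write $\Delta=A-A'$ and $R=R(\theta,\theta')$, and define

$$
s=\sqrt{\pi\pi'},\qquad\bar\pi=\frac{s}{\sum_as(a)},\qquad\bar F=\frac{F+F'}2,\qquad\nu=e^R\sqrt{P_\theta P_{\theta'}}.
$$

Then $\nu$ is a probability law, $\nu\propto e^{\bar F}\bar\pi^{\otimes T}$, and $\bar\pi\ge s$.

**Reduction to an expectation.** Let $w_t=\sqrt{q_tq'_t}$ and $J_t=-\ln\sum_aw_t(a)\ge0$. The vector $e^{J_t}w_t$ is a probability vector depending only on $x_1,\dots,x_{t-1}$. Hence $\sum_x\prod_te^{J_t}w_t(x_t)=1$, which says that $\mathbb E_\nu e^{\sum_tJ_t}=e^R$. By Jensen's inequality,

$$
R\ge\mathbb E_\nu\sum_tJ_t. \tag{9}
$$

**Separating the lags.** Define

$$
u_{taa'}(x)=\ln\frac{q_t(a)q'_t(a')}{q_t(a')q'_t(a)}.
$$

The normalizing constants cancel, so this is a constant plus $\sum_j\phi_{t-j,a,a'}(x_j)$, where $\phi_{k,a,a'}(c)=\Delta_k(a,c)-\Delta_k(a',c)$. Lagrange's identity gives

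$$
\begin{aligned}
2J_t\ge1-e^{-2J_t}&=\frac12\sum_{a,a'}\Big(\sqrt{q_t(a)q'_t(a')}-\sqrt{q_t(a')q'_t(a)}\Big)^2\\
&=2\sum_{a,a'}w_t(a)w_t(a')\sinh^2(u_{taa'}/4)\ \ge\ \frac18\sum_{a,a'}w_t(a)w_t(a')\,u_{taa'}^2.
\end{aligned}
$$

For each $t,a,a'$, apply Lemma C.3 to $u_{taa'}$ with

$$
G=\bar F+\ln w_t(a)+\ln w_t(a'),
$$

so that $\mu\propto w_t(a)w_t(a')\,\nu$. By Lemma C.2(c), we may take $\gamma=24D^2$ and $\beta=e^{CD}$. By Lemma C.2(a), $|\nabla_jG-\nabla_j\bar F|\le8D$, and hence $\sigma(\nabla_jG)\ge e^{-8D}\sigma(\nabla_j\bar F)$.

Multiply each resulting inequality by $\mathbb E_\nu[w_t(a)w_t(a')]$, sum, and use (9). Writing $\nabla_j^c$ for the difference with $c_j=c$, we obtain

$$
R\ge e^{-CD^2}\,\mathbb E_\nu\sum_{j<t}\sum_{a,a',c}w_t(a)w_t(a')\,\bar\pi(c)\,\sigma(\nabla_j^c\bar F)\,\big(\phi_{t-j,a,a'}(x_j)-\phi_{t-j,a,a'}(c)\big)^2. \tag{10}
$$

**Removing saturated positions.** Given $x$, call position $t$ *unsaturated* if

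$$
\|f_t\|_\infty\le4D,\qquad\|f'_t\|_\infty\le4D,\qquad\max_c|\nabla_t^c\bar F|\le32D^2.
$$

Each condition fails at no more than $T/16$ positions. For the first two, this follows from Lemma C.1. For the third, apply Lemma C.2(b) to $F$ and $F'$, with each $c_t$ chosen to attain the maximum.

Fix $k\le T/2$. There are at least $T/2$ pairs $(j+k,j)$, and each position belongs to at most two of them. Thus, for every $x$, at least $T/2-3T/8=T/8$ of these pairs have both positions unsaturated.

At an unsaturated position $t$,

$$
e^{-8D}\le q_t/\pi\le e^{8D},\qquad e^{-8D}\le q'_t/\pi'\le e^{8D}, \tag{11}
$$

so $w_t\ge e^{-8D}s$. At an unsaturated position $j$, we have $\sigma(\nabla_j^c\bar F)\ge e^{-32D^2}/2$ for all $c$. Moreover, for any function $\phi$ and any value of $x_j$,

$$
\sum_c\bar\pi(c)\big(\phi(x_j)-\phi(c)\big)^2\ge\operatorname{Var}_{\bar\pi}\phi\ge\frac12\sum_{c,c'}s(c)s(c')\big(\phi(c)-\phi(c')\big)^2.
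$$

Let $\Phi(a,a',c,c')=\sum_{k\le T/2}\partial\Delta_k(a,a';c,c')^2$. Keeping only the unsaturated pairs in (10) gives

$$
R\ge e^{-CD^2}\,T\sum_{a,a',c,c'}s(a)s(a')s(c)s(c')\,\Phi(a,a',c,c'). \tag{12}
$$

**Changing the token weights.** It remains to replace $s$ by $\pi$. Let

$$
\mathcal B=\{a:\ \pi'(a)<e^{-16D}\pi(a)/4\}.
$$

Outside $\mathcal B$ we have $\pi\le2e^{8D}s$. Since $g(\Delta)\le2D$, Lemma C.1 and the triangle inequality give $\Phi\le64D^2$. Splitting according to whether one of the four tokens lies in $\mathcal B$, and using (12), we get

$$
4\|\Delta\|_\pi^2=\mathbb E_{\pi^{\otimes4}}\Phi\le e^{CD^2}R/T+256D^2\pi(\mathcal B). \tag{13}
$$

If $t$ is unsaturated and $a\in\mathcal B$, then (11) gives $q'_t(a)\le q_t(a)/4$. Therefore

$$
J_t\ge1-\sum_aw_t(a)=\frac12\sum_a\Big(\sqrt{q_t(a)}-\sqrt{q'_t(a)}\Big)^2\ge\frac{q_t(\mathcal B)}8\ge\frac{e^{-8D}\pi(\mathcal B)}8.
$$

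At least $T/2$ positions are unsaturated, so (9) gives $\pi(\mathcal B)\le16e^{8D}R/T$. Substituting this into (13) proves the theorem. ∎

## D Lower bounds

Throughout this appendix, $\ell=\ln(2pV)$.

### D.1 The gain of a Gaussian filter

The following estimate uses the covering argument for Fourier norms of Rudelson & Vershynin (2008) and Krahmer et al. (2014).

**Lemma D.1.** Let $G$ be a standard Gaussian vector in $\mathcal W$ for the Frobenius inner product. Then $\mathbb Eg(G)\le C_1\sqrt p\,\ell^2$ for a universal constant $C_1\ge1$.

*Proof.* Adding an independent Gaussian in the orthogonal complement of $\mathcal W$ can only increase the expected norm. We may therefore assume that all entries of $G_1,\dots,G_p$ are independent standard Gaussians.

Divide $[T]$ into consecutive intervals of length $p$, the last possibly shorter. Each $M_G[\mathbf a,\mathbf c]$ is the sum of a block diagonal and a block subdiagonal matrix. Every block is a submatrix of a matrix of the same form with horizon $n=2p$. Consequently,

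$$
g(G)\le2\sup_{u,v\in\mathcal U}X_{u,v},\qquad X_{u,v}=\sum_{t,j\le n}u_t^\top G_{t-j}v_j,\qquad\mathcal U=\Big\{u\in(\mathbb R^V)^n:\sum_t\|u_t\|_1^2\le1\Big\}.
$$

Let $\hat u(\zeta)=\sum_tu_t\zeta^t$, and define the norm $|u|_*=\max_{\zeta^{2n}=1}\|\hat u(\zeta)\|_2$. For arbitrary $u,v$, Parseval's identity gives

$$
\mathbb EX_{u,v}^2=\sum_{k=1}^p\Big\|\sum_tu_tv_{t-k}^\top\Big\|_F^2\le\frac1{2n}\sum_{\zeta^{2n}=1}\|\hat u(\zeta)\|_2^2\,\|\hat v(\zeta)\|_2^2\le|u|_*^2\sum_t\|v_t\|_2^2.
$$

The last bound also holds with $u$ and $v$ exchanged. On $\mathcal U\times\mathcal U$, the $L^2$ distance of the process is thus at most $|u-u'|_*+|v-v'|_*$.

The set $\mathcal U$ lies in the $\ell_1$ ball of radius $\sqrt n$ in $\mathbb R^{nV}$. Each $u\in\mathcal U$ is therefore the mean of a random vector that is either zero or $\pm\sqrt n$ times a coordinate vector. Let $\bar Y$ be the average of $l$ independent copies. At each $\zeta$, the expected Euclidean norm of the transform of $\bar Y-u$ is at most $\sqrt{n/l}$. Changing one copy changes this norm by at most $2\sqrt n/l$. The bounded-differences inequality and a union bound give

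$$
\mathbb E|\bar Y-u|_*\le C\sqrt{n\ln(2n)/l}.
$$

There are at most $(2nV+1)^l$ possible averages. Combining this with the volumetric bound, the logarithm of the $\eta$-covering number of $\mathcal U$ in $|\cdot|_*$ is at most

$$
C\min\big\{n\ell^2/\eta^2,\ nV\ln(1+2\sqrt n/\eta)\big\}\qquad(0<\eta\le2\sqrt n).
$$

Apply Dudley's inequality, using the second bound below $\eta=V^{-1/2}$ and the first above it. The two ranges contribute at most $C\sqrt{n\ell}$ and $C\sqrt n\,\ell^2$. ∎

### D.2 Proof of Theorem 4.2

Centering an estimate does not change its error, so we may assume that it lies in $\mathcal W$. Identify $\mathcal W$, with the Frobenius inner product, with $\mathbb R^m$, where $m=p(V-1)^2$.

**Information in the data.** The score of one sequence with respect to an unrestricted $A_k$ is

$$
\sum_{t>k}(e_{x_t}-q_t)\,e_{x_{t-k}}^\top,
$$

where $e_a$ is a coordinate vector. Its terms are martingale differences with conditional mean squared Frobenius norm $1-\|q_t\|_2^2\le1$. Projection onto $\mathcal W$ does not increase the norm. Hence $\operatorname{Tr}I(A)\le pNT$ for every $A$.

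**A prior on the gain ball.** Let $\tau=(2C_1\sqrt p\,\ell^2)^{-1}$ and let $\varphi$ be the density of $\tau G$. Define

$$
\chi=(1-g)_+,\qquad\psi=\frac{\chi\sqrt\varphi}{(\int\chi^2\varphi)^{1/2}}.
$$

The density $\psi^2$ is supported on $\{g\le1\}$. By Lemma D.1, $\int\chi\varphi\ge1/2$, so $\int\chi^2\varphi\ge1/4$. Proposition 3.1(i) and Cauchy–Schwarz show that $g$, and hence $\chi$, is $\sqrt p$-Lipschitz. Since $\int\|\nabla\sqrt\varphi\|_2^2=m/(4\tau^2)$,

$$
\int\|\nabla\psi\|_2^2\le8p+\frac{2m}{\tau^2}\le Cmp\,\ell^4.
$$

By (3), the Bayes risk is at least

$$
\frac1{V^2}\cdot\frac{m^2}{pNT+Cmp\,\ell^4}\ge\frac{m}{4(NT+Cm\ell^4)},
$$

where we used $m\ge pV^2/4$. The theorem follows. ∎

### D.3 Proof of Proposition 5.1

In the binary model, $\|A\|=\|h\|_2$ and the first token is uniform. After a constant prefix of length $l$, the next token differs with probability at most $\exp(-2\sum_{k\le\min\{l,p\}}h_k)$. We compare the data with $N$ constant sequences whose signs are independent and uniform.

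For (i), take $h=(D,0,\dots,0)$ and $h'=(D/2,D/2,0,\dots,0)$. Both have gain at most $D$, and $\|h-h'\|_2^2=D^2/2$. Each data law is within total variation distance $NTe^{-D}\le1/4$ of the comparison law.

For (ii), take $h_k=2k^{-2/3}$ and $h'=2h$. Both have Euclidean norm at most $8$, and $\|h-h'\|_2\ge2$. Since $\sum_{k\le l}k^{-2/3}\ge l^{1/3}$, each data law is within total variation distance

$$
\sum_{l\ge1}e^{-4l^{1/3}}+Te^{-4p^{1/3}}\le\int_0^\infty e^{-4y^{1/3}}dy+\frac18=\frac3{32}+\frac18<\frac14
$$

of the comparison law.

In both cases the two data laws are within total variation distance $1/2$ of each other. Under at least one of them, any estimator therefore has error at least $\|h-h'\|_2/2$ with probability at least $1/4$. ∎
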